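# SIEVE: A GRADIENT-ONLY TRUST-REGION ALGORITHM AND LOWER BOUNDS FOR CONVEX BOX CONSTRAINED PROBLEMS WITH SPARSE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trust-region algorithm is given for minimizing a smooth convex function over a box, when a solution lies within distance $R$ of a known feasible point and differs from it in at most $s$ components. The algorithm uses only exact function and gradient values. If the Hessian changes by at most a factor $e^{t/\delta}$ over $\ell_\infty$-distance $t$, then accuracy $\epsilon$ is reached after $\tilde O(s+\sqrt{sR/\delta})$ evaluations in expectation. The dimension, the accuracy and the size of the first two derivatives enter only through logarithms. In high dimension and at inverse polynomial accuracy, this bound is optimal up to logarithmic factors. If instead the $p$th derivative is $M$-Lipschitz in the Euclidean norm, with $p=2$ or $3$, the bound is $\tilde O(s+(M(sR)^{p+1}/\epsilon)^{1/(2p+1)})$. In high dimension the exponents $1/5$ and $1/7$ cannot be improved, even by methods that evaluate derivatives of all orders. Only evaluations are counted. The arithmetic between them is exponential in $s$.

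## 1. INTRODUCTION

The ASTRAL algorithm of Xu and Burke [19] is meant for large box constrained problems whose functions and gradients are expensive. It accepts more work per iteration in return for fewer evaluations, and it uses active sets to reduce the dimension. Its theory, which follows [5], shows that the active constraints are identified after finitely many steps, but does not say how many. This leaves the question behind the design unanswered. If few variables are free at the solution, and we do not know which, how many function and gradient evaluations are needed?

We study this question for nonlinear convex objectives. Suppose that a solution lies within distance $R$ of a known feasible point and differs from it in at most $s$ components. For the constraints $x\ge0$ and the point $0$, this says that at most $s$ variables are free. We prove the following.

1. If the Hessian is stable on $\ell_\infty$-trust-regions of radius $\delta$ (assumption A1 below), then $\tilde O(s+\sqrt{sR/\delta})$ evaluations suffice. Under strong convexity and non-degeneracy they also identify the active constraints. The condition number and the degeneracy margin enter only through logarithms.
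2. If the $p$th derivative is $M$-Lipschitz in the Euclidean norm, $p\in\{2,3\}$, then $\tilde O(s+(M(sR)^{p+1}/\epsilon)^{1/(2p+1)})$ evaluations suffice.
3. Even with derivatives of all orders, randomized methods need $\tilde\Omega(\sqrt{sR/\delta})$ evaluations in the first case, at inverse polynomial accuracy. They need $\tilde\Omega((M(\sqrt sR)^{p+1}/\epsilon)^{1/(2p+1)})$ in the second. These bounds apply when they lie between $s$ and the dimension $n$.

The term $s$ is necessary for gradient methods by [4], so the first bound is tight up to logarithms. The second has the optimal dependence on $\epsilon$, $M$ and $R$, but leaves a gap of $s^{(p+1)/(4p+2)}$.

The closest earlier results are of two kinds. The first kind uses higher derivatives and makes no sparsity assumption. For stable Hessians, the box constrained Newton method takes $\tilde O(R/\delta)$ steps [7], and this improves to $\tilde O((R/\delta)^{2/3})$ in the Euclidean norm [6]. For Lipschitz $p$th derivatives, the optimal bounds are of order $\epsilon^{-2/7}$ for $p=2$ and $\epsilon^{-1/5}$ for $p=3$ [15, 10, 2]. For fixed $s$ we improve all of these exponents while using gradients alone.

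The second kind uses gradients. Quasi-Newton methods can profit from a Lipschitz Hessian, with a bound that depends polynomially on $n$ [12]. Recent methods for the $\ell_1$-ball [14, 13, 18] exploit sparsity through the norm. They give $\tilde O((sL_1R^2/\epsilon)^{1/3})$ evaluations, where $L_1$ is the Lipschitz constant of the gradient. Our bounds depend on $n$ and $L_1$ only logarithmically.

The algorithm, SIEVE, has four features.

- (a) It keeps a finite list of sparse candidates and cuts at their mean, as in the center of gravity method [16]. Elimination from a finite list is also used in [1], for learning matrices.
- (b) It contracts the objective toward the current iterate, as in [9]. The idea of coupling such steps with a slowly moving center comes from [14].
- (c) When a cut removes few candidates, it removes more by testing curvature. The random tests and the Schatten norm potential are adapted from filtering in robust statistics [8].
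- (d) It separates the curvature that matters from the error of the local model, by means of a truncated covariance and one secant cut.

The results concern evaluation complexity in exact arithmetic. The list of candidates has size exponential in $s$, so SIEVE is not a practical code.

Section 2 states the algorithm, and Section 3 analyzes its work within one trust-region. Section 4 gives the global bounds, and Section 5 the lower bounds.

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\preceq$ for the semidefinite order. The mean of a finite set $Y$ is $m(Y)$, and its cardinality is $\#Y$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of the logarithm $L$ defined below.

## 2. SIEVE

Consider the problem

$$\mathcal P\qquad \underset{x\in\Omega}{\text{minimize}}\ f(x),\qquad \Omega=\{x\in\mathbb R^n\mid l\le x\le u\},$$

where $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable. The bounds may be infinite, and $l<u$. After a translation, the known feasible point is $0$. One *evaluation* returns $f(x)$ and $\nabla f(x)$ at a point $x\in\mathbb R^n$.

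Let $\|\cdot\|$ be the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, and set

$$\Omega_s=\{x\in\Omega\mid \|x\|\le R,\ x\text{ has at most }s\text{ nonzero components}\}.$$

We seek $x\in\Omega$ with $f(x)\le\min_{\Omega_s}f+\epsilon$. Such a point is $\epsilon$-optimal for $\mathcal P$ whenever $\Omega_s$ contains a solution.

Let $B\ge\epsilon$ bound both $R|\nabla f(x)|$ and $R^2|\nabla^2f(x)|$ for $x\in\Omega$ with $\|x\|\le R$, and set $L=\ln(3nB/\epsilon)$. We make one of the following assumptions. All parameters are known to the algorithm.

**A1.** (Stable Hessian) $\nabla^2f(z)\preceq e^{\|z-x\|/\delta}\,\nabla^2f(x)$ for all $x,z$.

**A2.** (Lipschitz derivative) The norm is Euclidean, $p\in\{2,3\}$, and the $p$th derivative of $f$ is $M$-Lipschitz.

Assumption A1 is also called quasi-self-concordance [3, 6]. For example, the logistic loss for any data matrix with entries in $[-1,1]$ satisfies it in the $\ell_1$ norm with $\delta=1$.

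Scaling the variables does not change $B$, $R/\delta$ or $MR^{p+1}$. In describing and analyzing the algorithm we therefore take $R=1/2$, so that $\Omega_s$ has diameter at most $1$. Put $\bar B=4nB$.

**Candidates.** Let $X$ consist of the points of $\Omega_s$ whose components are multiples of $\epsilon/\bar B$. Rounding toward zero maps $\Omega_s$ into $X$, and so

$$\min_Xf\le\min_{\Omega_s}f+\epsilon/2,\qquad \Theta:=1+\ln\#X=O(sL).\tag{1}$$

**Parameters.** Let $\gamma\le1/4$ be a small absolute constant, to be fixed in Lemma 4. Set

$$T=\Big\lceil\Theta+\Big(\frac{2\Theta}{\gamma\delta}\Big)^{1/2}\Big\rceil\ \text{ under A1},\qquad T=\Big\lceil\Theta+\Big(\frac{8M\Theta^{p+1}}{\gamma^2\epsilon}\Big)^{1/(2p+1)}\Big\rceil\ \text{ under A2},$$

and

$$\tau=1/T,\qquad r=\Theta/T\le 1,\qquad \eta=\gamma r,\qquad k=\lceil\log_2n\rceil .$$

Let $\sigma=0$ under A1, and $\sigma=M\tau^pr^{p-1}/\gamma$ under A2.

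**Phases.** The algorithm maintains an iterate $x$, a tolerance $\Delta$ and a set $Y\subset X$. A *phase* starts from $Y_0=Y$ and works with

$$\phi(z)=\frac{f(x+\tau(z-x))-f(x)}{\tau},\qquad H=\nabla^2\phi(m(Y_0)).$$

Its *trust-region* is the ball $\|z-m(Y_0)\|\le r$. A set $Z\subset Y_0$ is *large* if $\#Z\ge(1-\eta)\#Y_0$. In that case $\|m(Z)-m(Y_0)\|\le\eta$.

We write $\sum'_A$ for the sum over $z\in A$ divided by $\#Y_0$. For large $Z$ define

$$C_Z={\sum}'_Z\,(z-m(Z))(z-m(Z))^T,\qquad E_Z=\begin{cases}\eta C_Z&\text{under A1},\\ \eta C_Z(I+\eta C_Z/r^2)^{-1}&\text{under A2},\end{cases}$$

and $\|y\|_Z^2=y^TE_Zy$. Under A2 we have $E_Z\preceq r^2I$ and

$$\|y\|_Z^2=\min\{\eta\,y_1^TC_Zy_1+r^2|y_2|^2\mid y_1+y_2=y\},\tag{2}$$

where the minimizing pair depends linearly on $y$. Under A1 the same formula holds with $y_2$ fixed at $0$.

**Probes.** Let $Z$ be large, $m=m(Z)$, $g=\nabla\phi(m)$ and $G=E_Z^{1/2}HE_Z^{1/2}$. A *probe* draws $\xi\sim N(0,I)$ and forms

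$$\xi'=(128\,G/\Delta)^k\xi,\qquad w'=E_Z^{1/2}\xi',\qquad d=\frac{w'}{2+2|\xi'|}.$$

It defines the two models

$$\psi_1(z)=\phi(m)+g^T(z-m)+\frac r8\,\frac{(w'^TH(z-m))^2}{w'^THw'+\Delta}-\frac{r\sigma}4,$$

$$\psi_2(z)=\phi(m+d)+\nabla\phi(m+d)^T(z-m-d).$$

The model $\psi_2$ is used only under A2. To *cut with* $\psi$ means to compute $\psi$ on $Y$ with error at most $\Delta/2$, and to delete the points whose computed value is at least $-3\Delta/2$. Thus every point with $\psi\ge-\Delta$ is deleted, and every deleted point has $\psi\ge-2\Delta$.

**The SIEVE Algorithm**

**Step 0:** (Initialization) Set $x=0$, $\Delta=\bar B$ and $Y=X$.

**Step 1:** (Start a phase) Set $Y_0=Y$ and $J=\lceil\log_2(8\bar B/\Delta)\rceil$.

**Step 2:** (Gradient cuts) Do the following $J+1$ times.

- Set $Z=Y$, $m=m(Z)$ and $g=\nabla\phi(m)$.
- If $\phi(m)\le-\Delta$, call the phase *successful*, replace $x$ by $x+\tau(m-x)$, and go to Step 4.
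- Set $Y=\{z\in Z\mid g^T(z-m)<-\Delta\}$. If $Y$ is not large, go to Step 4.

**Step 3:** (Curvature cuts) Keep the last $Z$, $m$ and $g$. Cut with $\psi_1$ for each of $\lceil\log_2(1/\gamma)\rceil$ independent probes. Under A2, also cut with $\psi_2$ for one further independent probe. If $Y$ is still large, return to Step 2.

**Step 4:** (Update the tolerance) If $Y\ne\emptyset$ and fewer than $2T$ phases have been successful with the current $\Delta$, go to Step 1. Otherwise, if $4\Delta\le\epsilon$, **STOP** and return $x$. If $4\Delta>\epsilon$, halve $\Delta$, reset $Y=X$, and go to Step 1.

The matrix $H$ is never evaluated. Its products with vectors are replaced by gradient differences, as justified in Lemma 1.

## 3. ANALYSIS OF A PHASE

Throughout this section we consider a single phase. Note that $\epsilon/8\le\Delta\le\bar B$.

**Lemma 1.**

*(a) We have $\sigma r^2\le\gamma\Delta$, and on the trust-region*

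$$(1-\gamma)H-\sigma I\preceq\nabla^2\phi(z)\preceq(1+\gamma)H+\sigma I.\tag{3}$$

*(b) Every point $z$ deleted during the phase satisfies $\phi(z)\ge-2\Delta$.*

*(c) Each cut in Step 3 can be made with $O(k+1)$ evaluations.*

*Proof.* (a) We have $\nabla^2\phi(z)=\tau\nabla^2f(x+\tau(z-x))$. It therefore suffices to compare Hessians of $f$ at points $a$ and $a+h$ with $\|h\|\le\tau r=\Theta/T^2$. Under A1 this distance is at most $\gamma\delta/2$, which gives (3). Under A2 with $p=2$, the two Hessians differ by at most $M|h|$.

For $p=3$ we use an observation of Nesterov [17]. Let $D$ be the derivative of $\nabla^2f$ at $a$ in the direction $h$. Then $\nabla^2f(a+th)$ differs from $\nabla^2f(a)+tD$ by at most $Mt^2|h|^2/2$. Convexity at $t=\pm1/\gamma$ gives $\pm D\preceq\gamma\nabla^2f(a)+\frac{M}{2\gamma}|h|^2I$. Hence

$$\pm\big(\nabla^2f(a+h)-\nabla^2f(a)\big)\preceq\gamma\nabla^2f(a)+(M/\gamma)|h|^2I .$$

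This proves (3). Under A2 we also have $\sigma r^2=M\Theta^{p+1}/(\gamma T^{2p+1})\le\gamma\epsilon/8\le\gamma\Delta$.

(b) For Step 2 and for $\psi_2$, the claim follows from convexity. For $\psi_1$, put $v=z-m$. The points $m+tv$ with $0\le t\le r/2$ lie in the trust-region, so

$$\phi(z)-\phi(m)-g^Tv\ \ge\ \frac12\int_0^{r/2}v^T\nabla^2\phi(m+tv)v\,dt\ \ge\ \frac r8v^THv-\frac{r\sigma}4 .$$

The Cauchy–Schwarz inequality now gives $\psi_1(z)\le\phi(z)$.

(c) A probe uses $k+1$ products $Hv$. Replace each by $t^{-1}(\nabla\phi(m(Y_0)+tv)-\nabla\phi(m(Y_0)))$. The estimates in (a) hold with any number in $(0,1]$ in place of $\gamma$, and $|H|\le4B$. They therefore give a known bound on the error, which tends to zero with $t$.

The denominators in $d$ and $\psi_1$ are at least $2$ and $\Delta$. Under A2 the exact and computed points $m+d$ both lie in the trust-region, where (3) bounds the Hessian. Thus the errors in $\psi_1$ and $\psi_2$ also have known bounds that tend to zero with $t$. After drawing $\xi$, choose $t$ so that these bounds are at most $\Delta/2$. □

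Set $q=2k+2$. For large $Z$ define

$$K_Z=H^{1/2}E_ZH^{1/2},\qquad \Lambda(Z)=(\operatorname{tr}K_Z^q)^{1/q}.$$

If $Z'\subset Z$, then $C_{Z'}\preceq C_Z$. By (2), $K_{Z'}\preceq K_Z$, and so $\Lambda(Z')\le\Lambda(Z)$. Also

$$|K_Z|\le\Lambda(Z)\le\operatorname{tr}K_Z\le\bar B .$$

**Lemma 2.** *Let $Z$ be large, and let $A\subset Z$ satisfy $\#A=\theta\,\#Y_0$ with $\theta\le\eta$. Then*

$$\Big|{\sum}'_A\,y^T(z-m(Z))\Big|\le\sqrt{2\theta/\eta}\ \|y\|_Z\quad\text{for all }y.\tag{4}$$

*If $Z'=Z\setminus A$ is large and $h=m(Z')-m(Z)$, then*

$$\phi(m(Z'))\le\phi(m(Z))+\nabla\phi(m(Z))^Th+8(\theta/\eta)\Lambda(Z)+2\sigma\theta^2.\tag{5}$$

*Proof.* Split $y$ as in (2). The left side of (4) is at most

$$\sqrt\theta\,(y_1^TC_Zy_1)^{1/2}+\theta|y_2|\le(\theta/\eta+\theta^2/r^2)^{1/2}\|y\|_Z,$$

and $\theta^2/r^2\le\theta/\eta$. This proves (4).

Let $b=\sum'_A(z-m(Z))$ and take $y=Hb$ in (4). Since $\|Hb\|_Z^2\le\Lambda(Z)\,b^THb$, we obtain $b^THb\le2(\theta/\eta)\Lambda(Z)$. Now $h=-(\#Y_0/\#Z')\,b$. Therefore $h^THh\le8(\theta/\eta)\Lambda(Z)$ and $\|h\|\le2\theta$, and (5) follows from (3). □

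A *round* is one pass through Steps 2 and 3. When a round reaches Step 3, we write

$$v_z=z-m,\qquad \alpha_z=-g^Tv_z,\qquad Z_1=\{z\in Z\mid\alpha_z>\Delta\}.$$

Thus $Z_1$ is the set $Y$ on entry to Step 3, and $\phi(m)>-\Delta$.

**Lemma 3.** *Let $\Lambda$ be the value of $\Lambda(Y)$ at the start of a round. If the round reaches Step 3, then*

$$\Delta/2\le{\sum}'_{Z_1}\alpha_z\le32\Lambda .$$

*Proof.* Let $Y^0\supset\dots\supset Y^{J+1}$ be the sets of Step 2, all of which are large. Put

$$m_j=m(Y^j),\qquad n_j=\#Y^j/\#Y_0,\qquad a_j=-{\sum}'_{Y^{j+1}}\nabla\phi(m_j)^T(z-m_j).$$

Every term in $a_j$ exceeds $\Delta$, so $\Delta/2\le a_j\le\bar B$. Two applications of (5) give

$$\phi(m_{j+2})\le\phi(m_j)-\frac{a_j}{n_{j+1}}-\frac{a_{j+1}}{n_{j+2}}+8\Lambda+2\sigma\eta^2 .$$

Convexity and the inclusion $Y^{j+2}\subset Y^{j+1}$ give $\phi(m_{j+2})\ge\phi(m_j)-a_j/n_{j+2}$. Since $n_{j+2}/n_{j+1}\ge1-\eta$, it follows that

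$$a_{j+1}\le\eta a_j+8\Lambda+2\sigma\eta^2 .$$

Consequently,

$$a_J\le2^{-J}\bar B+16\Lambda+4\sigma\eta^2\le16\Lambda+\Delta/4\le16\Lambda+a_J/2.\qquad\square$$

Lemma 3 says that gradient cuts can stall only while the curvature $\Lambda$ is large. The next lemma is the main step. It shows that Step 3 then reduces this curvature.

**Lemma 4.** *Let $\gamma$ be a sufficiently small absolute constant. Suppose that a round starts with $\Lambda(Y)=\Lambda$ and reaches Step 3, and let $Y'$ be the set left by that step. Then, conditionally on the past,*

$$\mathbb E\big[\Lambda(Y')^q;\ Y'\text{ is large}\big]\le(1-\gamma)\Lambda^q .$$

*Proof.* The constants implied by $O(\cdot)$ in this proof do not depend on $\gamma$. Put $\lambda=\Lambda(Z)\le\Lambda$. If $\lambda\le\Lambda/2$, the claim follows from monotonicity. Otherwise Lemmas 1 and 3 give

$${\sum}'_{Z_1}\alpha_z\le64\lambda,\qquad\Delta\le128\lambda,\qquad\sigma r^2\le128\gamma\lambda .\tag{6}$$

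*Normalization.* For a probe $\xi$, set

$$\hat\xi=(G/\lambda)^k\xi,\qquad w=E_Z^{1/2}\hat\xi,\qquad y=Hw .$$

By (6), $\xi'$ equals $\hat\xi$ times a fixed factor that is at least $1$. Hence

$$\frac{(w'^THv_z)^2}{w'^THw'+\Delta}\ge\frac{(y^Tv_z)^2}{w^THw+\Delta},\qquad d=\frac w{2\nu}\quad\text{with }|\hat\xi|\le\nu\le|\hat\xi|+1.\tag{7}$$

The matrices $G$ and $K_Z$ have the same eigenvalues, and $n^{1/q}\le2$. Hölder's inequality gives

$$\mathbb E\nu^2\le10,\qquad\mathbb E\,w^THw\le2\lambda,\qquad\mathbb E\|y\|_Z^2=\lambda^2 .\tag{8}$$

For every $\xi$ we also have $w^THw\le\lambda\nu^2$ and $\|y\|_Z\le\lambda\nu$.

If $0\preceq K'\preceq K$, then $\operatorname{tr}K'^q\le\operatorname{tr}(K'K^{q-1})$. To see this, take the trace in an orthonormal eigenbasis of $K'$, and use $a^TK^{q-1}a\ge(a^TKa)^{q-1}$ for unit vectors $a$.

The vector $H^{1/2}w$ has covariance $K_Z^{q-1}/\lambda^{q-2}$. Therefore

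$$\Lambda(Y')^q\le\lambda^{q-2}\,\mathbb E_\xi\|y\|_{Y'}^2,\tag{9}$$

where $\xi$ is a fresh probe, independent of $Y'$.

*Heavy points.* Let $V_z=\mathbb E(y^Tv_z)^2$. Under A1, call every $z\in Z$ *heavy*. Under A2, call $z$ *heavy* if $V_z>4\lambda^2/r^2$, and *light* otherwise.

Split $y=y_1+y_2$ as in (2), and put $b_z=y_1^Tv_z$. This is a centered Gaussian variable. By (8),

$$\eta{\sum}'_Z\,\mathbb Eb_z^2\le\lambda^2,\qquad\mathbb E|y_2|^2\le\lambda^2/r^2 .\tag{10}$$

It follows that $V_z\le4\mathbb Eb_z^2$ for heavy $z$, and that $\mathbb Eb_z^2\le10\lambda^2/r^2$ for light $z$.

Fix a heavy point $z\in Z_1$. The event $(y^Tv_z)^2\ge V_z/4$ has probability at least $0.6$, and the event $w^THw\le20\lambda$ has probability at least $0.9$. When both occur, (6) and (7) give

$$\psi_1(z)\ge-\Delta-\alpha_z+\frac{rV_z}{4800\lambda}-\frac{r\sigma}4\ge-\Delta-\alpha_z+\frac{rV_z}{9600\lambda}.$$

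The last inequality holds for small $\gamma$ because $z$ is heavy. So either $V_z\le9600\lambda\alpha_z/r$, or each cut with $\psi_1$ deletes $z$ with probability at least $1/2$. In the second case $z$ survives Step 3 with probability at most $\gamma$. Using (6), (10) and $\eta/r=\gamma$, we obtain

$$\mathbb E\ \eta{\sum}'_{\{z\in Y'\mid z\text{ heavy}\}}V_z=O(\gamma\lambda^2).\tag{11}$$

Under A1 we have $\mathbb E_\xi\|y\|_{Y'}^2\le\eta\sum'_{Y'}V_z$, so (9) and (11) prove the lemma. For the rest of the proof we assume A2.

*The secant cut.* Call $\xi$ *good* if the set $Z_\xi=\{z\in Z_1\mid\psi_2(z)<-\Delta\}$ is large, and *bad* otherwise. If bad probes have probability at least $\gamma$, then $Y'$ fails to be large with probability at least $\gamma$, and the lemma follows.

We may thus assume that bad probes have probability less than $\gamma$. The Gaussian moment bound $\mathbb E\|y\|_Z^4\le3\lambda^4$ then gives

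$$\mathbb E_\xi\big[\|y\|_{Y'}^2;\ \xi\text{ bad}\big]\le\sqrt{3\gamma}\,\lambda^2 .\tag{12}$$

Let $\bar H$ be the average of $\nabla^2\phi$ over the segment from $m$ to $m+d$. This segment lies in the trust-region, since $|d|\le r/2$. Write $\bar Hw=y+e$. By (3),

$$\big|E_Z^{1/2}(\bar H-H)E_Z^{1/2}\big|\le\gamma\lambda+\sigma r^2 .$$

Together with (6), this shows that for small $\gamma$

$$\|e\|_Z=O(\gamma\lambda\nu),\qquad d^T\bar Hd\le\lambda .\tag{13}$$

Put $c_z=(y+e)^Tv_z$. Convexity gives

$$\psi_2(z)\ge\phi(m)-\alpha_z+\frac{c_z}{2\nu}-d^T\bar Hd .$$

Hence $c_z\le2\nu(\alpha_z+\lambda)$ on $Z_\xi$. By (6), the positive parts of $c_z$ on $Z_\xi$ contribute $O(\lambda\nu)$ to $\sum'$. If $\xi$ is good, then (4) applies to $A=\{z\in Z\setminus Z_\xi\mid c_z>0\}$ and gives the same bound for the remaining positive parts. Since $\sum'_Zc_z=0$, we conclude that

$${\sum}'_Z|c_z|=O(\lambda\nu)\qquad\text{for good }\xi .\tag{14}$$

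*Light points.* Split $e=e_1+e_2$ as in (2), and put $\zeta_z=(y+e_2)^Tv_z$. Since $C_{Y'}\preceq\sum'_{Y'}v_zv_z^T$, formula (2) gives

$$\|y\|_{Y'}^2\le\eta{\sum}'_{Y'}\zeta_z^2+r^2|e_2|^2 .\tag{15}$$

By (13), the last term has mean $O(\gamma^2\lambda^2)$. For heavy $z$ we have $\mathbb E\zeta_z^2\le2V_z+2\mathbb E|e_2|^2=O(V_z)$. By (11), the heavy points therefore contribute $O(\gamma\lambda^2)$ to the mean of (15).

To treat the light points, set

$$P=|y_2|+|e_2|+\gamma^{-1/3}\lambda/r=O\big((\nu+\gamma^{-1/3})\lambda/r\big).$$

Then $|\zeta_z|\le|b_z|+P$. Also $\zeta_z^2\le2|\zeta_z||c_z|+(e_1^Tv_z)^2$, because $c_z-\zeta_z=e_1^Tv_z$. Considering the cases $|b_z|\le P$ and $|b_z|>P$ separately gives

$$\zeta_z^2\le4P|c_z|+(e_1^Tv_z)^2+4\gamma^{2/3}(r/\lambda)^2b_z^4 .$$

Apply $\eta\sum'$ over the light points, and take the expectation over good $\xi$. The three terms are bounded as follows.

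- The first contributes $O(\gamma^{2/3}\lambda^2)$, by (14), (8) and $\eta/r=\gamma$.
- The second contributes $O(\gamma^2\lambda^2)$, by (13).
- The third contributes $O(\gamma^{2/3}\lambda^2)$, by (10) and the bound $\mathbb Eb_z^4=3(\mathbb Eb_z^2)^2\le30(\lambda/r)^2\mathbb Eb_z^2$.

Combining these estimates with (9), (12) and (15), the expectation in the lemma is $O(\sqrt\gamma)\lambda^q$. For small $\gamma$ this is at most $(1-\gamma)\Lambda^q$. □

**Proposition 5.** *Conditionally on its starting state, a phase uses $O(L^3)$ evaluations in expectation.*

*Proof.* By Lemma 3, a round that reaches Step 3 starts with $\Lambda\ge\Delta/64$. Initially $\Lambda\le\bar B$. By Lemma 4 and Markov's inequality, round $j+1$ reaches Step 3 with probability at most $(1-\gamma)^j(64\bar B/\Delta)^q$. The expected number of rounds is therefore $O(qL)=O(L^2)$. Each round uses $O(J+k)=O(L)$ evaluations. □

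## 4. GLOBAL COMPLEXITY AND IDENTIFICATION

**Theorem 6.** *Under A1 or A2, SIEVE stops with probability one and returns $x\in\Omega$ with $f(x)\le\min_{\Omega_s}f+\epsilon$. The expected number of evaluations is*

$$O\Big(L^5\Big(s+\sqrt{sR/\delta}\Big)\Big)\qquad\text{under A1},$$

*and*

$$O\Big(L^5\Big(s+\big(M(sR)^{p+1}/\epsilon\big)^{1/(2p+1)}\Big)\Big)\qquad\text{under A2}.$$

*Proof.* The iterates stay in the convex hull of $X$, and their values never increase. Call the phases with a common $\Delta$ a *stage*. We claim that $f(x)-\min_Xf$ is at most $4\Delta$ at the start of each stage and at most $2\Delta$ at its end. The first bound holds initially, and the second bound for one stage gives the first bound for the next.

A successful phase lowers $f(x)$ by at least $\Delta/T$. So if the stage ends after $2T$ successes, the claim holds.

Otherwise the stage ends with $Y=\emptyset$. Let $z\in X$, and let $x'$ and $\phi$ be the iterate and the contracted function at the time $z$ was deleted. By convexity and Lemma 1(b),

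$$f(z)\ge f(x')+\phi(z)\ge f(x)-2\Delta .$$

This proves the claim. The accuracy statement now follows from (1) and the stopping test.

An unsuccessful phase multiplies $\#Y$ by less than $1-\eta$. A stage thus has at most $2T+\Theta/\eta+1=O(T)$ phases. There are $O(L)$ stages, so Proposition 5 gives $O(TL^4)$ expected evaluations. It remains to insert $\Theta=O(sL)$ in the definition of $T$ and undo the scaling $R=1/2$. □

The gradient projection step used in [19] turns this bound into one for identification. Say that a solution $\bar x$ is *non-degenerate with margin* $\vartheta>0$ if each index $i$ satisfies one of the following:

- $l_i+\vartheta\le\bar x_i\le u_i-\vartheta$;
- $\bar x_i=l_i$ and $(\nabla f(\bar x))_i\ge\vartheta$;
- $\bar x_i=u_i$ and $(\nabla f(\bar x))_i\le-\vartheta$.

**Corollary 7.** *Assume A1 and let $f$ be $\mu$-strongly convex. Suppose that the solution $\bar x$ of $\mathcal P$ lies in $\Omega_s$ and is non-degenerate with margin $\vartheta$. Run SIEVE with*

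$$\epsilon=\min\Big\{B,\ \frac{\mu\vartheta^2}{8(1+B/R^2)^2}\Big\},$$

*and let $x$ be its output. Then the projection of $x-\nabla f(x)$ onto $\Omega$ has the same active lower and upper bounds as $\bar x$. These bounds are thus identified with $\tilde O(s+\sqrt{sR/\delta})$ expected evaluations.*

*Proof.* Strong convexity gives $|x-\bar x|\le\sqrt{2\epsilon/\mu}$. Hence $x-\nabla f(x)$ is within $\vartheta/2$ of $\bar x-\nabla f(\bar x)$. Each component of the latter vector lies either at least $\vartheta$ inside its bounds or at least $\vartheta$ beyond its active bound. □

## 5. LOWER BOUNDS

In this section an evaluation at $x\in\mathbb R^n$ returns the germ of $f$ at $x$, and hence every derivative that exists there. As in [16, 11], the hard functions are locally smoothed maxima of affine functions. We need a smoothing that hides most of the pieces exactly and is still compatible with A1.

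**Lemma 8.** *Let $\omega>0$, and let $q\ge\max\{6,\log_2P\}$ be an integer. Define $F:\mathbb R^P\to\mathbb R$ by*

$$\sum_{j=1}^P\Big(1+\frac{a_j-F(a)}\omega\Big)_+^q=1 .$$

*Then $F$ is convex and $C^4$, and $F(a)\ge\max_ja_j$. Deleting the terms with $a_j<\max_ia_i-\omega$ does not change $F$ near $a$.*

*For an absolute constant $C$, the derivative of $F$ of order $j$ has norm at most $C(q/\omega)^{j-1}$ with respect to $\ell_\infty$, for $1\le j\le4$. Moreover,*

$$|D^3F[h,v,v]|\le C\,\frac q\omega\,\|h\|_\infty\Big(D^2F[v,v]+\frac q\omega P2^{-q}\|v\|_\infty^2\Big).\tag{16}$$

*Proof.* By scaling we may take $\omega=q$. Let $\chi(t)=(1+t/q)_+^q$. The epigraph of $F$ is the convex set $\{(a,t)\mid\sum_j\chi(a_j-t)\le1\}$. No term in the defining sum exceeds $1$, so $F\ge\max_ja_j$. This also gives the statement about deleting terms.

Write $\chi_j^{(i)}$ for the $i$th derivative of $\chi$ at $a_j-F(a)$. Then $A:=\sum_j\chi'_j\ge1$. Hölder's inequality gives $\sum_j\chi_j^{(i)}\le P^{i/q}\le2^i$ for $i\le4$. By the implicit function theorem, $F$ is $C^4$.

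Put $\tilde v_j=v_j-DF[v]$, and define $\tilde h_j$ in the same way. Differentiation gives $\sum_j\chi_j'\tilde v_j=0$, so $|\tilde v_j|\le2\|v\|_\infty$. Differentiating twice more gives

$$A\,D^2F[h,v]=\sum_j\chi''_j\tilde h_j\tilde v_j,$$

$$A\,D^3F[h,v,v]=\sum_j\chi'''_j\tilde h_j\tilde v_j^2-2D^2F[h,v]\sum_j\chi''_j\tilde v_j-D^2F[v,v]\sum_j\chi''_j\tilde h_j .$$

These identities, and one further differentiation, give the bounds on the derivatives.

By the Cauchy–Schwarz inequality, the last two terms of the second identity are $O(\|h\|_\infty D^2F[v,v])$. For its first term, use $\chi'''_j\le2\chi''_j+2^{3-q}$. This inequality follows by comparing $1+(a_j-F(a))/q$ with $1/2$. This proves (16). □

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $s\ge1$, $N\ge\max\{2s,100\}$ and $\Omega=[0,1]^N$, and put*

$$\delta=\frac{cs}{(N\ln N)^2},\qquad\epsilon=\frac s{100N}.$$

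*Then there is a family of strongly convex functions on $\mathbb R^N$ such that:*

*(a) Each function satisfies A1 in the $\ell_\infty$ norm, and A2 with $M=\delta^{-p}$ for both $p=2$ and $p=3$.*

*(b) Each solution of $\mathcal P$ is non-degenerate and has at most $s$ nonzero components. The quantities $B$, $1/\mu$ and $1/\vartheta$ are $N^{O(1)}$, where $R=1$ under A1 and $R=\sqrt s$ under A2.*

*(c) Suppose that a randomized method returns an $\epsilon$-optimal point, or the active lower and upper bounds, with probability at least $1/2$ for every function in the family. Then it needs at least $cN-1$ evaluations in the worst case.*

*Proof.* *The family.* Set

$$\beta=\frac sN,\qquad\kappa=\ln\frac4{3\beta},\qquad b=\frac\beta{20\kappa},\qquad\omega=\frac bN,\qquad\mu=\frac\beta{2000N}.$$

Note that $\omega\le\beta/1000$. Let $t_1,\dots,t_N$ be independent exponential variables with mean $1$, and let $S=\{i\mid t_i>\kappa\}$. Each index belongs to $S$ with probability $3\beta/4$.

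Write $\Sigma(x)=\sum_ix_i$. Let $a(x)$ be the vector formed by the affine pieces

$$x_i-bt_i-\frac{\Sigma(x)}{2N}\quad(i\notin S),\qquad-\frac{\Sigma(x)}{2N},\qquad\pm x_i-2\quad(1\le i\le N),$$

and the additional piece

$$a_0(x)=-\frac\beta8+2\mu\Big(\sum_{i\notin S}x_i-\sum_{i\in S}x_i\Big).$$

There are $P\le3N+2$ pieces, and their gradients have $\ell_1$ norm at most $3/2$. Choose $q=O(\ln N)$ so large that Lemma 8 applies and $3(3N+2)2^{-q}q/\omega\le\mu$. Define

$$f(x)=F(a(x))+\frac\mu2|x|^2 .$$

The family consists of those $f$ for which $s/2\le\#S\le s$. This event has probability at least an absolute constant $c_0>0$. For $s\ge24$ this follows from Chebyshev's inequality. For $s<24$, use $\Pr(\#S=s)\ge(3/4)^se^{-3s/2}$.

*Parts (a) and (b).* By (16) and the choice of $q$,

$$|D^3f[h,v,v]|=O(q/\omega)\,\|h\|_\infty D^2f[v,v],\qquad q/\omega=O\big((N\ln N)^2/s\big).$$

Integrating along a segment gives A1 when $c$ is small. The derivative bounds of Lemma 8 give A2 and the bound on $B$.

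Let $\bar x$ be the indicator vector of $S$. At $\bar x$ we have $a_0\ge-\beta/8-\beta/1000$, while all other pieces are at most $-\beta/4$. So $f=a_0+\frac\mu2|x|^2$ near $\bar x$. The gradient at $\bar x$ equals $-\mu$ on $S$ and $2\mu$ off $S$. Hence $\bar x$ solves $\mathcal P$ with margin $\mu$, and $f(\bar x)\le-\beta/8$.

*Points that reveal the solution.* Call $x\in\mathbb R^N$ *critical* if $a_0(x)$ is within $\omega$ of the largest piece, or if $f(x)\le-\beta/10$. For a function in the family, every $\epsilon$-optimal point is critical.

We have $a_0(x)\le-\beta/8+\beta\|x\|_\infty/1000$, and one of the pieces equals $\|x\|_\infty-2$. It follows that at a critical point $\|x\|_\infty\le3$ and all pieces are at most $-\beta/10$.

Put

$$\rho(x)=\max\Big\{0,\ \max_{i\notin S}(x_i-bt_i)\Big\}.$$

Say that $x$ *exposes* $i$ if $x_i>\rho(x)+b\kappa$. Only members of $S$ can be exposed.

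At a critical point, $0\le\rho(x)\le\Sigma(x)/(2N)-\beta/10$, and so $\Sigma(x)\ge s/5$. If this point exposes $j$ indices, then

$$\Sigma(x)\le N\big(\rho(x)+\beta/20\big)+3j\le\Sigma(x)/2-s/20+3j .$$

Therefore a critical point exposes at least $s/20$ indices.

*Part (c).* The active bounds determine $\bar x$, so it suffices to consider methods that return a point. Count the output as one more evaluation, and suppose that there are at most $Q$ evaluations in all.

Let $f^\circ$ be defined like $f$, but without the piece $a_0$. The germs of $f$ and $f^\circ$ agree at points that are not critical. The runs of the method on $f$ and on $f^\circ$ therefore choose the same points, up to and including the first critical one. We analyze the run on $f^\circ$, stopped after $Q$ points, without conditioning on $\#S$.

At each point $x$, give the method the pairs $(i,t_i)$ for all $i\notin S$ with $x_i-bt_i\ge\rho(x)-\omega$. Say that these indices are *reported*. This information determines $\rho(x)$ and, by Lemma 8, the germ of $f^\circ$ at $x$.

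For an index that is not reported, the method learns exactly that

$$t_i>\min\{\kappa,\ (x_i-\rho(x)+\omega)/b\}.$$

Given the past, the variables $t_i$ that have never been reported are thus independent shifted exponentials. Their densities are at most $1$.

Consider the next point $x$, and let $\rho_i$ be $\rho(x)$ computed without the index $i$. At most one reported index has $x_i-bt_i>\rho_i$. Every other reported index has $x_i-bt_i\in[\rho_i-\omega,\rho_i]$. For an index not reported before, this event has conditional probability at most $\omega/b=1/N$. The expected number of indices ever reported is therefore at most $2Q$.

Now fix an index $i$, the random choices of the method, and all $t_j$ with $j\ne i$. The run is the same for all $t_i>\kappa$. Suppose that this run exposes $i$. Then $i$ is reported for every value $t_i\le\kappa$. Indeed, the two runs agree until $i$ is reported, and this happens at the exposing point at the latest. Hence

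$$\Pr(i\text{ is exposed})\le\frac{3\beta/4}{1-3\beta/4}\Pr(i\text{ is reported})\le\frac{3\beta}2\Pr(i\text{ is reported}).$$

The expected number of exposed indices is thus at most $3\beta Q$. By Markov's inequality, the run reaches a critical point with probability at most $60Q/N$. By hypothesis it does so with probability at least $c_0/2$. Hence $Q\ge c_0N/120$. □

The family extends to any dimension $n\ge N$ by adding variables with the known terms $\mu x_i+\frac\mu2x_i^2$. We now compare Theorem 9 with Theorem 6.

**Stable Hessians.** Here $R=1$ and $N\ln N=\sqrt{csR/\delta}$. So $\tilde\Omega(\sqrt{sR/\delta})$ evaluations are needed whenever the corresponding $N$ lies between $\max\{2s,100\}$ and $n$. This holds both for minimization and for identification.

For the other term, Braverman, Hazan, Simchowitz and Woodworth [4] consider convex quadratics in $s$ variables with condition number $O(s^2)$. They prove that randomized methods need $\Omega(s/(\log^2s\,\log\log s))$ gradient evaluations to minimize these to inverse polynomial relative accuracy. On a box $[-R,R]^s$ containing the minimizer, such problems satisfy A1 for every $\delta$.

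Finally, the center of gravity method needs $\tilde O(n)$ evaluations [16]. Consider, then, the problems $\mathcal P$ that satisfy A1 in the $\ell_\infty$ norm and have a solution in $\Omega_s$, with $\epsilon/B$ a sufficiently small inverse power of $n$. Up to logarithmic factors, the optimal worst-case number of function and gradient evaluations is

$$\min\Big\{n,\ s+\sqrt{sR/\delta}\Big\}.$$

**Lipschitz derivatives.** Here $R=\sqrt s$, and

$$M(\sqrt sR)^{p+1}/\epsilon=O\big(N^{2p+1}\ln^{2p}N\big).$$

By scaling the variables and the objective, we obtain the lower bound

$$\tilde\Omega\Big(\big(M(\sqrt sR)^{p+1}/\epsilon\big)^{1/(2p+1)}\Big)$$

in the same range of $N$. For fixed $s$ and $p\in\{2,3\}$, function and gradient values therefore achieve, up to logarithms, the best rate available in high dimension to methods of any order. We have not determined the exact power of $s$ in this case, or whether the same conclusion holds for $p\ge4$.
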